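\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A local energy argument for the Hegselmann-Krause model]{A local energy argument for the Hegselmann-Krause model in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93A14, 39A60, 91D10}
\keywords{Hegselmann-Krause model, local energy, freezing time}

\begin{abstract}
We prove that, for each fixed $d$, the Hegselmann-Krause model with $n$ agents in $\mathbb{R}^d$ freezes within $O(n^{41/12})$ steps, where the implied constant depends on $d$. For $d\geq 2$, the best published upper bound is $O(n^4)$ and the best lower bound is $\Omega(n^3)$.
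\end{abstract}
\maketitle

\section{Introduction}

The Hegselmann-Krause model \cite{K97,HK02}, or HK-model, describes a population whose members only listen to those they nearly agree with. There are $n$ agents, and at time $t=0,1,\dots$ agent $i\in[n]$ holds an opinion $\mathbf{x}_t(i)\in\mathbb{R}^d$. With the confidence radius normalized to $1$, all opinions are updated simultaneously by the rule
\begin{equation}\label{eq:HK}
\mathbf{x}_{t+1}(i)=\frac{1}{|\mathcal{N}_t(i)|}\sum_{j\in\mathcal{N}_t(i)}\mathbf{x}_t(j),
\end{equation}
where $\mathcal{N}_t(i)=\{j\in[n]:\|\mathbf{x}_t(i)-\mathbf{x}_t(j)\|_2\leq 1\}$.

Every solution of \eqref{eq:HK} is eventually constant. The first time $T$ from which it is constant is its \emph{freezing time}, and $T_d(n)$ denotes the largest possible freezing time for $n$ agents in $\mathbb{R}^d$.

Chazelle \cite{C11} gave the bound $T_d(n)=n^{O(n)}$. On the line, it is known that $T_1(n)=O(n^3)$ \cite{BBCN13,MT13}. In higher dimensions, the first polynomial bound was $O(n^{10}d^2)$ \cite{BBCN13}. It was lowered to $O(n^8)$ in \cite{EB15}, and then to $O(n^4)$ by Martinsson \cite{M16}, in both cases uniformly in $d$. Martinsson's bound is still the best published one, even for $d=2$.

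As for lower bounds, configurations with quadratic freezing time were found in \cite{BBCN13} for $d\geq 2$ and in \cite{WH15} for $d=1$. Recently, Ye and Goel \cite{YG26} showed that $T_d(n)=\Omega(n^3)$ for every $d$. This settles the order of $T_1(n)$, and they conjecture that the order is cubic in higher dimensions as well.

Our result closes more than half of the gap between the exponents $3$ and $4$ when the dimension is fixed.

\begin{theorem}\label{thm:freeze}
For every $d$ there is a constant $C_d$ such that $T_d(n)\leq C_d\,n^{41/12}$ for all $n$.
\end{theorem}

The proof in \cite{M16} shows that an energy of size at most $n^2$ drops by $\Omega(n^{-2})$ in all but $n$ steps before freezing. This is sharp for a single step, so we study long time intervals instead. As in the examples of \cite{WH15,YG26}, slow motion requires large clusters of agents, each pulled along through a few nearby ``satellites''. A fixed family of such clusters can only be pulled for a limited time, so clusters must keep gaining or losing satellites. The main step is to show that this costs energy.

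\section{Proof of Theorem 1.1}

We may assume that $d\geq 2$ and that $n$ is large. We write $A\lesssim B$ for $A=O(B)$, and all implied constants depend only on $d$. The Euclidean norm is denoted by $|\cdot|$. If the opinions have a gap longer than $1$ in some coordinate, then the agents on the two sides never interact. Treating such parts separately, we may assume that all opinions lie in $[0,n]^d$. We partition $\mathbb{R}^d$ into congruent cubes of diameter $1/2$, called \emph{cells}.

Let $G_t$ be the graph on $[n]$ in which $i\sim j$ if $j\in\mathcal{N}_t(i)$. Sums over $i\sim j$ run over ordered pairs and include loops. We usually suppress $t$, and use a prime for time $t+1$. Put
\[
x_i=\mathbf{x}_t(i),\qquad z_{ij}=x_i-x_j,\qquad v_i=x_i'-x_i,\qquad n_i=|\mathcal{N}_t(i)|,
\]
so that $|v_i|\leq 1$ and \eqref{eq:HK} reads
\begin{equation}\label{eq:force}
n_iv_i=-\sum_{j\sim i}z_{ij}.
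\end{equation}
As in \cite{RMF08,M16}, the energy is $\mathcal{E}(\mathbf{x}_t)=\sum_{i,j}\min\{|z_{ij}|^2,1\}$. We define the energy decrement, the active energy and the total force by
\[
\delta_t=\mathcal{E}(\mathbf{x}_t)-\mathcal{E}(\mathbf{x}_{t+1}),\qquad E_t=\sum_{i\sim j}|z_{ij}|^2,\qquad F_t=\sum_i n_i|v_i|.
\]

We begin with a local form of the energy inequality of \cite{RMF08}. Let $w_i=\sum_j(1-|z_{ij}|^2)_+$, so that $\sum_iw_i=n^2-\mathcal{E}(\mathbf{x}_t)$. Let $c_{ij}=\bigl|1-|z_{ij}'|^2\bigr|$ if $i$ and $j$ are adjacent in exactly one of $G_t$ and $G_{t+1}$, and let $c_{ij}=0$ otherwise. Put
\[
\delta_t(i)=\sum_{j\sim i}|v_i+v_j|^2+\sum_jc_{ij}.
\]

\begin{proposition}\label{prop:local}
For every agent $i$,
\begin{equation}\label{eq:local}
w_i'-w_i=\delta_t(i)+2\sum_{j\sim i}z_{ij}'\cdot(v_i+v_j).
\end{equation}
Moreover, $\sum_i\delta_t(i)=\delta_t$, $\sum_{i\sim j}|z_{ij}'|^2\leq E_t$, and
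\begin{equation}\label{eq:kinetic}
\sum_in_i|v_i|^2\lesssim\delta_t.
\end{equation}
In particular, $\sum_t\delta_t\leq n^2$ and $F_t\lesssim n\sqrt{\delta_t}$.
\end{proposition}

\begin{proof}
By \eqref{eq:force},
\[
\sum_{j\sim i}|z_{ij}|^2=\sum_{j\sim i}|z_{ij}+2v_i|^2=\sum_{j\sim i}|z_{ij}'+(v_i+v_j)|^2.
\]
Since $w_i'=\sum_{j\sim i}(1-|z_{ij}'|^2)+\sum_jc_{ij}$, expanding the last square gives \eqref{eq:local}. The terms $z_{ij}'\cdot(v_i+v_j)$ are antisymmetric in $i,j$. Hence the next two claims follow by summing \eqref{eq:local} and the display above over $i$.

Let $k_i$ be the number of agents in the cell of $i$. A cell with $k$ agents is a clique, on which $\sum_{i,j}|v_i+v_j|^2\geq 2k\sum_i|v_i|^2$. Thus $\sum_ik_i|v_i|^2\leq\delta_t$. Each $i$ has $O(k_i)$ neighbours $j$ with $k_j\leq k_i$, so such pairs contribute $O(\delta_t)$ to $\sum_{i\sim j}|v_i|^2$. The pairs with $k_j>k_i$ reduce to these by $|v_i|^2\leq 2|v_i+v_j|^2+2|v_j|^2$. This proves \eqref{eq:kinetic}, and the bound on $F_t$ follows by Cauchy-Schwarz.
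\end{proof}

A \emph{cluster} $a$ is a maximal set of agents with the same opinion $X_a$. Its \emph{mass} $m_a$ is its number of agents, and its \emph{weight} is $m_a^2$. The weight of a family of clusters is the sum of their weights. A cluster is \emph{live} if it has a neighbour outside itself. Let $W_t$ be the weight of the live clusters, and let $N_t$ be the number of ordered pairs $i\sim j$ with $x_i\neq x_j$. Following \cite{M16}, we say that $t$ is a \emph{merging time} if two clusters at time $t$ coincide at time $t+1$. There are fewer than $n$ merging times.

For a smooth function $g$, we use \eqref{eq:force} to write
\begin{equation}\label{eq:virial}
\Gamma_t(g):=-\sum_in_iv_i\cdot\nabla g(x_i)=\frac12\sum_{i\sim j}z_{ij}\cdot\bigl(\nabla g(x_i)-\nabla g(x_j)\bigr).
\end{equation}
Each term in the last sum is the average of $z_{ij}^\top(\nabla^2g)z_{ij}$ along the edge. The function $K_\rho(z)=\sqrt{\rho^2+|z|^2}$ is convex, has gradient of norm at most $1$, and has Hessian of norm at most $1/\rho$. For $|z|\leq 21\rho$, all eigenvalues of its Hessian are $\Omega(1/\rho)$.

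\begin{proposition}\label{prop:force}
For every ball $B$ of radius $5$,
\begin{equation}\label{eq:tension}
\sum_{x_i\in B}\sum_{j\sim i}|z_{ij}|^2\lesssim F_t.
\end{equation}
If $t$ is not a merging time, then every live cluster is within distance $1$ of an endpoint of an edge longer than $1/2$, and
\begin{equation}\label{eq:NF}
N_t\lesssim nF_t,\qquad F_t^2\lesssim(W_t+nF_t)\delta_t.
\end{equation}
\end{proposition}

\begin{proof}
If $\xi$ is the centre of $B$, then $\Gamma_t(K_1(\cdot-\xi))\leq F_t$, which gives \eqref{eq:tension}.

Two adjacent agents all of whose edges have length at most $1/2$ have the same neighbours, and so agree at time $t+1$. At a non-merging time, every pair counted by $N_t$ therefore contains an endpoint of an edge longer than $1/2$. By \eqref{eq:tension}, any agent is adjacent to $O(F_t)$ such endpoints, so $N_t\lesssim nF_t$. Finally, only agents in live clusters move, and their degrees sum to $W_t+N_t$. The last bound now follows from \eqref{eq:kinetic} and Cauchy-Schwarz.
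\end{proof}

Next we bound the active energy over the whole evolution. The second estimate below shows that edges are seldom close to a large amount of weight. Its proof borrows the two-particle functional from the interaction Morawetz inequality \cite{CKSTT04}. Let
\[
H_t(\rho)=\sum_am_a^2\sum_{i:\,|x_i-X_a|\leq 20\rho}\ \sum_{j\sim i}|z_{ij}|^2.
\]
By Proposition \ref{prop:force}, $W_t\leq 4H_t(1)$ at non-merging times.

\begin{proposition}\label{prop:moment}
We have $\sum_tE_t\lesssim n^4$, and $\sum_tH_t(\rho)\lesssim n^5\rho$ for $1\leq\rho\leq n$.
\end{proposition}

\begin{proof}
Let $\omega_t$ be the measure which puts mass $w_i$ at $x_i$ for each $i$. Suppose that $|g|\lesssim n$ and that $\nabla g$ and $\nabla^2g$ are $O(1)$ on $[0,n]^d$. We claim that
\begin{equation}\label{eq:test}
\int g\,d(\omega_{t+1}-\omega_t)=-\Gamma_t(g)+O\bigl(n\delta_t+\sqrt{E_t\delta_t}\bigr).
\end{equation}
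The left side is $\sum_i(w_i'-w_i)g(x_i')+\sum_iw_i(g(x_i')-g(x_i))$. By \eqref{eq:local}, the first sum equals
\[
\sum_i\delta_t(i)g(x_i')+\sum_{i\sim j}\bigl(g(x_i')-g(x_j')\bigr)\,z_{ij}'\cdot(v_i+v_j).
\]
Here $g(x_i')-g(x_j')=O(1)$, so this is $O(n\delta_t+\sqrt{E_t\delta_t})$ by Proposition \ref{prop:local}. The numbers $n_i-w_i$ lie in $[0,n_i]$ and sum to $E_t$. By Taylor's formula and \eqref{eq:kinetic}, the second sum is therefore
\[
-\Gamma_t(g)+O\Bigl(\delta_t+\sum_i(n_i-w_i)|v_i|\Bigr)=-\Gamma_t(g)+O\bigl(\delta_t+\sqrt{E_t\delta_t}\bigr).
\]
This proves \eqref{eq:test}.

The sum $S=\sum_tE_t$ is finite, since $E_t=0$ after freezing by \eqref{eq:tension}. For $g(x)=|x|^2/n$ we have $\Gamma_t(g)=E_t/n$. Summing \eqref{eq:test} gives $S/n\lesssim n^3+n\sqrt S$, and hence $S\lesssim n^4$. It follows that the error terms in \eqref{eq:test} sum to $O(n^3)$.

Now apply \eqref{eq:test} to $g_t=n^{-2}K_\rho*(\omega_t+\omega_{t+1})$. As $K_\rho$ is even, the left side is the increment of
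\[
n^{-2}\iint K_\rho(x-\xi)\,d\omega_t(x)\,d\omega_t(\xi)=O(n^3).
\]
So $\sum_t\Gamma_t(g_t)\lesssim n^3$. Since $\omega_t(\{X_a\})\geq m_a^2$, the convexity properties of $K_\rho$ give $\Gamma_t(g_t)\gtrsim H_t(\rho)/(\rho n^2)$.
\end{proof}

We also need to know that edges seldom meet at an angle when the total force is small. Estimates of this kind for graphs appear in Serre's work on hard spheres \cite{S21}. We give a direct proof of the version we need, using the functional of Bony \cite{B87}. Write $|z\wedge\tilde z|$ for the area of the parallelogram spanned by $z$ and $\tilde z$.

\begin{proposition}\label{prop:bony}
Consider any finite graph whose vertices are placed at points $x_i\in\mathbb{R}^d$, with all edges of length at most $1$. Let
\[
f_i=\sum_{j\sim i}(x_j-x_i),\qquad \beta_i=\sum_{j,k\sim i}|z_{ij}\wedge z_{ik}|^2.
\]
Then $\sum_i\beta_i\lesssim\bigl(\sum_i|f_i|\bigr)^2$.
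\end{proposition}

\begin{proof}
The square $|z\wedge\tilde z|^2$ is the sum of the corresponding squares in the coordinate planes, so we may take $d=2$. We discard loops. Keeping the graph fixed and allowing lengths up to $2$, we may assume by continuity that the points are in general position. Rotate the plane by a uniformly random angle, and regard each edge as a vector pointing to the right. Put $f=\sum_i|f_i|$.

Summing $f_i$ over one side of a vertical line shows that the edges crossing it have total horizontal extent at most $f$. Likewise, the edges crossing a horizontal line have total vertical extent at most $f$. Now consider the vector sum of the edges crossing a generic vertical ray. Its first coordinate lies in $[0,f]$. Summing $f_i$ over a quadrant bounded by this ray and a horizontal ray shows that its second coordinate is at most $2f$ in absolute value. So its norm is at most $3f$.

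Sweep a vertical line from left to right. Let $\Psi=\sum\det(e,\tilde e)$, summed over the pairs of edges that cross the line with $e$ below $\tilde e$. Converging pairs contribute negatively and diverging pairs positively, so $\Psi$ increases when two edges cross. When the line passes the vertex $i$, the change in $\Psi$ is
\[
A_i+\det(P_i^--P_i^+,f_i).
\]
Here $P_i^-$ and $P_i^+$ are the sums of the edges passing below and above $x_i$, and $A_i$ is the sum of $|\det(e,\tilde e)|$ over the pairs of edges at $i$ that lie on the same side of the line. We have $|P_i^\pm|\leq 3f$, and $\Psi$ starts and ends at $0$. Hence $\sum_iA_i\leq 6f^2$.

Two edges that meet at a vertex at an angle $\alpha$ lie on the same side with probability $1-\alpha/\pi\geq(\sin\alpha)/\pi\geq|\det(e,\tilde e)|/(4\pi)$. Taking expectations completes the proof.
\end{proof}

We now turn to the cost of gaining or losing a satellite. A \emph{window} is a set $I=\{s,\dots,s+\tau-1\}$ of consecutive non-merging times. The clusters are then the same sets of agents at all times in $[s,s+\tau]$. A cluster $a$ \emph{switches} in $I$ if some agent is at distance at most $0.01$ from $X_a$ at one time in $[s,s+\tau]$, and at distance at least $0.1$ at another, in either order.

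At each time, define $\beta_i$ from the graph $G_t$, and put
\begin{gather*}
q_i=\delta_t(i)+n_i|v_i|^2,\\
y_i=\sum_{k:\,x_k\neq x_i}(1-|z_{ik}|^2)_+,\qquad \zeta_i=\sum_k|z_{ik}|^2(1-|z_{ik}|^2)_+.
\end{gather*}
Let $\beta(a)$, $q(a)$, $y(a)$ and $\zeta(a)$ be the sums of these quantities over the agents within distance $5$ of $X_a$. Note that $\sum_iq_i\lesssim\delta_t$, that $\zeta(a)\leq y(a)$, and that $\zeta(a)\lesssim F_t$ by \eqref{eq:tension}. If a union $U$ of clusters has diameter at most $1/2$, and its largest cluster has mass $m_U$, then counting the pairs with different opinions gives
\begin{equation}\label{eq:dominant}
(|U|-m_U)^2\leq 2\sum_{i\in U}y_i.
\end{equation}

\begin{proposition}\label{prop:switch}
There is a constant $\eta>0$, depending only on $d$, with the following property. Suppose that a cluster $a$ of mass $m$ switches in a window $I$, and let
\begin{align*}
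I_1(a)&=\{t\in I:F_t\geq\eta m\text{ and }y(a)+\beta(a)\geq\eta m^2\},\\
I_2(a)&=\{t\in I:\zeta(a)\geq\eta m^2\}.
\end{align*}
Then
\begin{equation}\label{eq:switch}
\eta m^2\leq m\sum_{t\in I}q(a)+m\sum_{t\in I_1(a)}\sqrt{q(a)}+m^{3/2}\sum_{t\in I_2(a)}\sqrt{q(a)}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:switch} fails. In this proof, $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly in everything except $d$, and $o(m)$ means $o(1)m$.

Let $j$ be an agent that witnesses the switch, and put $p_t=|x_j-X_a|$. Choose $t_0<t_1$ such that one of $p_{t_0},p_{t_1}$ is at most $0.01$, the other is at least $0.1$, and $0.01<p_t<0.1$ on $J=\{t_0+1,\dots,t_1-1\}$. We have $q(a)\leq\eta m$ throughout $I$. This rules out $p_{t_0}>1$, since then $c_{ij}\geq 0.99$ at time $t_0$ for all $i\in a$. So $j$ is adjacent to $a$ for $t_0\leq t<t_1$, and both $j$ and $a$ move at most $\sqrt\eta$ in each of these steps. Thus $J$ is nonempty, and the values of $p_t$ at its ends are $0.01+o(1)$ and $0.1+o(1)$ in some order.

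By \eqref{eq:tension}, $F_t\geq\eta m$ on $J$ if $\eta$ is small. Call $t\in J$ \emph{plain} if $y(a)+\beta(a)<\eta m^2$. All other times in $J$ belong to $I_1(a)$.

\smallskip
\emph{Claim 1. Let $t_-\leq t_+$ be times in $J$ with no plain time strictly between them. Then $x_j$ changes by $o(1)$ from $t_-$ to $t_+$. So does the position of every cluster of mass at least $m/200$ that is within distance $2$ of $X_a$ at some time in $[t_-,t_+]$.}

We have
\[
\sum_{t_-\leq t<t_+}\sqrt{q(a)}\leq\sqrt{\eta m}+\eta m=o(m).
\]
For agents in a common cell, $(\sum|v_i|)^2\leq\sum n_i|v_i|^2$. So if $\pi_i$ is the total length of the steps that $i$ takes in this period from within distance $5$ of $X_a$, then $\sum_i\pi_i=o(m)$. In particular, the path of $a$ has length $o(1)$.

Suppose that $\pi_i\leq 0.1$ and that $i$ is within distance $2$ of $X_a$ at some time in the period. Then $i$ is within distance $3$ of $X_a$ throughout, and its whole path has length $\pi_i$. This follows by induction forwards and backwards in time, since a distance changes by at most $2$ in one step. The statement about clusters follows.

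If all times in $[t_-,t_+)$ belong to $I_2(a)$, then the path of $j$ has length at most $\sum\sqrt{q(a)/m}\leq\eta$, and we are done. Otherwise, choose a time in this period at which $\zeta(a)<\eta m^2$. Group the agents then within distance $3$ of $X_a$ by their cells. This gives $O(1)$ groups. If a group has centroid $b_l$, then
\[
\Bigl(\sum_i|x_i-b_l|\Bigr)^2\leq\frac12\sum_{i,k}|z_{ik}|^2\leq\zeta(a)<\eta m^2,
\]
where the sums are over the group. Call an agent \emph{regular} if, for some $l$, it stays within distance $\gamma$ of the fixed point $b_l$ during $[t_-,t_+]$, and write $b(i)$ for such a point. By Markov's inequality, we can choose a positive $\gamma=o(1)$ such that at most $\gamma m$ of the agents that are ever adjacent to $j$ in this period are not regular.

The \emph{type} of a time in $[t_-,t_+]$ records, for each $l$, whether $|x_j-b_l|$ is below, in, or above the interval $[1-\gamma,1+\gamma]$. Take two times of the same type. Let $\xi_1,\xi_2$ be the positions of $j$ at these times, and let $U_1,U_2$ be its sets of regular neighbours. Note that $|\xi_1-\xi_2|\leq 1$. Since $n_j\geq m$ and $v_j=o(1)$, the average of $b(i)$ over $U_k$ is $\xi_k+o(1)$ for $k=1,2$. The function $\phi(x)=|x-\xi_2|^2-|x-\xi_1|^2$ is affine, and so
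\[
\sum_{i\in U_1}\phi(b(i))-\sum_{i\in U_2}\phi(b(i))=(|U_1|+|U_2|)\bigl(|\xi_1-\xi_2|^2+o(1)\bigr).
\]
Only agents in exactly one of $U_1,U_2$ contribute to the left side. For these, both $|b(i)-\xi_1|$ and $|b(i)-\xi_2|$ lie in $[1-\gamma,1+\gamma]$, so $|\phi(b(i))|\leq 4\gamma$. Hence $|\xi_1-\xi_2|=o(1)$. There are $O(1)$ types, so $j$ stays in a union of $O(1)$ sets of diameter $o(1)$. As its steps have length $o(1)$, Claim 1 follows.

\smallskip
\emph{Claim 2. Let $t$ be plain, and let $e=(x_j-X_a)/p_t$. Then there is a cluster within distance $0.11$ of $x_j+e$ whose mass lies between $0.9p_tm$ and $1.2p_tm$.}

Let $\mathcal{L}$ be the line through $X_a$ and $x_j$. We have
\[
\beta(a)\geq mp_t^2\sum_{k\sim j}\operatorname{dist}(x_k,\mathcal{L})^2,\qquad y(a)\geq m\sum_{k\notin a}(1-|x_k-X_a|^2)_+.
\]
So all but $o(m)$ of the neighbours $k\notin a$ of $j$ are within $o(1)$ of $\mathcal{L}$ and at distance at least $1-o(1)$ from $X_a$. As $|x_k-x_j|\leq 1$ and $p_t>0.01$, they satisfy $x_k=x_j+\theta e+o(1)$ for some $\theta\in[1-p_t,1]$. By \eqref{eq:dominant}, all but $o(m)$ of them belong to one cluster. Let $\tilde m$ be its mass, with $\tilde m=0$ if there are no such neighbours. The component of \eqref{eq:force} along $e$ gives
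\[
\theta\tilde m-p_tm=o(1)(m+\tilde m)
\]
for some $\theta\in[0.9,1]$. This proves Claim 2.

\smallskip
For each plain time, choose a cluster as in Claim 2 and call it the \emph{partner}. By Claim 1, plain times exist, and the values of $p_t$ at the first and last of them are $0.01+o(1)$ and $0.1+o(1)$ in some order. The partners at these two times have different masses. Hence there are consecutive plain times $t_-<t_+$ with different partners. By Claim 1, the point $x_j+e$ and the later partner both move by $o(1)$ from $t_-$ to $t_+$. At time $t_-$, there are thus two clusters of mass at least $m/200$ within distance $0.12$ of $x_j+e$. This gives $y(a)\gtrsim m^2$, which for small $\eta$ contradicts that $t_-$ is plain.
\end{proof}

The next proposition adds up these costs over many clusters. For a family $\mathcal{S}$ of clusters, let $\beta_t(\mathcal{S})$ be the sum of $\beta_i$ over the agents within distance $5$ of some member of $\mathcal{S}$ at time $t$.

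\begin{proposition}\label{prop:sum}
Let $I$ be a window starting at time $s$, and let $h\geq 1$. Call a cluster \emph{heavy} if its mass is at least $h$, and \emph{light} otherwise. Let $Q$ be the weight of the heavy clusters that switch in $I$, and put
\[
\Delta=\sum_{t\in I}\delta_t,\qquad Y=N_s+\Delta,\qquad\mu=W_s+nh+Q+Y.
\]
Let $\mathcal{A}$ be the family of clusters that are light, or are live at time $s$, or switch in $I$. Then at each $t\in I$ we have $\sum_iy_i\leq Y$, the live clusters outside $\mathcal{A}$ have weight $O(nF_t)$, and
\begin{equation}\label{eq:Fmu}
F_t^2\lesssim(\mu+nF_t)\delta_t.
\end{equation}
Moreover, every family $\mathcal{S}$ of heavy switching clusters satisfies
\begin{equation}\label{eq:sum}
\sum_{a\in\mathcal{S}}m_a^2\lesssim\Delta\sqrt\mu+\frac{\Delta\sqrt{\mu Y}}{h}+\sum_{t\in I}\sqrt{\delta_t\min\{\mu,\beta_t(\mathcal{S})\}}.
\end{equation}
\end{proposition}

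\begin{proof}
The quantity $\sum_iy_i=n^2-\mathcal{E}(\mathbf{x}_t)-\sum_am_a^2$ is at most $N_s$ at time $s$, and grows by at most $\Delta$ in the window. A live cluster $a\notin\mathcal{A}$ has a neighbour that was at distance more than $1$ from it at time $s$. As $a$ does not switch, this neighbour is still at distance more than $0.01$, so $m_a\lesssim F_t$ by \eqref{eq:tension}. Such clusters therefore have weight $O(nF_t)$. The weight of $\mathcal{A}$ is at most $\mu$, so \eqref{eq:Fmu} follows from \eqref{eq:NF}.

To prove \eqref{eq:sum}, we sum \eqref{eq:switch} over $a\in\mathcal{S}$ and estimate the contribution of a fixed time $t$. Let $\mathcal{F}\subseteq\mathcal{S}$. For each cell $C$ that contains members of $\mathcal{F}$, let $M_C$ be their total mass, $a_C$ a largest one among them, and $q_C$ the maximum of $q(a)$ over them. An agent is within distance $5$ of $O(1)$ cells. This and \eqref{eq:dominant} give
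\[
\sum_Cq_C\lesssim\delta_t,\qquad\sum_CM_C^2\lesssim Y+\sum_Cm_{a_C}^2\leq\mu.
\]
Taking $\mathcal{F}=\mathcal{S}$, we see that the first term in \eqref{eq:switch} contributes $O(\delta_t\sqrt\mu)$. For general $\mathcal{F}$, Cauchy-Schwarz gives
\begin{equation}\label{eq:CS}
\sum_{a\in\mathcal{F}}m_a\sqrt{q(a)}\lesssim\sqrt{\delta_t}\Bigl(Y+\sum_Cm_{a_C}^2\Bigr)^{1/2}.
\end{equation}

For the second term, take $\mathcal{F}=\{a\in\mathcal{S}:t\in I_1(a)\}$. Then
\[
\sum_Cm_{a_C}^2\lesssim\sum_C\bigl(y(a_C)+\beta(a_C)\bigr)\lesssim Y+\beta_t(\mathcal{S}),
\]
so the contribution is $O(\sqrt{\delta_tY}+\sqrt{\delta_t\min\{\mu,\beta_t(\mathcal{S})\}})$. If $\mathcal{F}$ is nonempty, then $F_t\gtrsim h$. By \eqref{eq:Fmu} and $nh\leq\mu$, we get
\[
1/\delta_t\lesssim\mu/F_t^2+n/F_t\lesssim\mu/h^2,
\]
and hence $\sqrt{\delta_tY}\lesssim\delta_t\sqrt{\mu Y}/h$.

For the third term, take $\mathcal{F}=\{a\in\mathcal{S}:t\in I_2(a)\}$. Its members satisfy $m_a^2\lesssim y(a)$ and $m_a^2\lesssim F_t$. By \eqref{eq:CS}, the contribution is $O(F_t^{1/4}\sqrt{\delta_tY})$. If $\mathcal{F}$ is nonempty, then $F_t\gtrsim h^2$, so
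\[
F_t^{1/2}/\delta_t\lesssim\mu/F_t^{3/2}+n/F_t^{1/2}\lesssim\mu/h^2.
\]
The contribution is thus again $O(\delta_t\sqrt{\mu Y}/h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Let $L$ be a large constant, let $\varepsilon>0$ be small in terms of $L$ and $d$, and let $n$ be large in terms of all three. Implied constants do not depend on $L$ or $\varepsilon$. Put
\[
R=n^{7/12},\qquad r=n^{2/3},\qquad\bar\delta=\varepsilon n^{-17/12},
\]
and
\[
u_t=\frac{\delta_t}{\bar\delta}+\frac{E_t}{R}+\frac{H_t(1)}{nR}+\frac{H_t(r)}{nRr}+n^{7/3}\,\mathbf{1}\{t\text{ is a merging time}\}.
\]
By Propositions \ref{prop:local} and \ref{prop:moment}, $\sum_tu_t\lesssim\varepsilon^{-1}n^{41/12}$.

Call a time $s$ \emph{good} if $u_s+\dots+u_{s+k-1}\leq k$ for every $k\geq 1$. If no time before the freezing time $T$ is good, we can greedily cover $[0,T)$ by disjoint intervals on which $u_t$ has average greater than $1$. Then $T\leq\sum_tu_t$, as required. So we assume that some $s<T$ is good, and derive a contradiction.

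\smallskip
\emph{Step 1: choosing a ball and a window.} The time $s$ is not a merging time, and some cluster is live. Hence $F_s\gtrsim 1$ by Proposition \ref{prop:force}. Put $W=W_s\leq 4nR$. Since $\delta_s\leq\bar\delta$ and $n\bar\delta\to 0$, \eqref{eq:NF} gives $F_s^2\lesssim W\bar\delta$. Consequently,
\begin{equation}\label{eq:W}
n^{17/12}\lesssim W\lesssim n^{19/12},\qquad 1\lesssim F_s\lesssim n^{-17/24}W^{1/2}\lesssim n^{1/12}.
\end{equation}
Define heavy and light clusters using $h=W/(2n)\gtrsim n^{5/12}$. By \eqref{eq:tension} and \eqref{eq:W}, every heavy cluster that is live at time $s$ then has an outside agent within distance $0.01$. Unless it switches, it will remain live.

At time $s$, the heavy live clusters have weight at least $W/2$, and the clusters that are light or live have weight at most $3W/2$. Integrating over all possible centres, we find concentric balls $B(\rho)$ of radius $\rho$ such that, at time $s$,
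\begin{itemize}
\item the heavy live clusters in $B(r)$ have weight $V>0$;
\item the clusters in $B(10r)$ that are light or live have weight at most $3\cdot 10^dV$.
\end{itemize}
Let $D$ be the weight of all clusters in $B(10r)$ at time $s$, and put
\[
\Lambda=\max\Bigl\{1,\frac{D}{nr}\Bigr\},\qquad\ell=\frac{LR}{\Lambda},\qquad\tau=\lceil LV\ell\rceil.
\]
As $D\leq n^2$, we have $n^{1/4}\leq\ell\leq r$. As $V\leq W$, we have $\tau\lesssim L^2n^{13/6}$, so $\tau<n^{7/3}$. Since $s$ is good, $I=\{s,\dots,s+\tau-1\}$ is a window. In the notation of Proposition \ref{prop:sum},
\begin{equation}\label{eq:Delta}
\Delta\leq\tau\bar\delta\leq 2\varepsilon L^2\Lambda^{-1}Vn^{-5/6}\leq Wn^{-5/6}.
\end{equation}
Together with \eqref{eq:NF} and \eqref{eq:W}, this gives
\begin{equation}\label{eq:Y}
Y\lesssim n^{7/24}W^{1/2}\lesssim n^{13/12}.
\end{equation}

Call a cluster a \emph{traveller} if its path during the window has length at least $r$. By Cauchy-Schwarz and \eqref{eq:kinetic}, the travellers have weight $O(\tau\Delta/r^2)$, and
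\[
\frac{\tau\Delta}{r^2}\leq\frac{\tau^2\bar\delta}{r^2}\lesssim\varepsilon L^4V\cdot\frac{WR^2}{n^{17/12}r^2}\lesssim\varepsilon L^4V.
\]
For small $\varepsilon$, their weight is thus at most $V/4$.

\smallskip
\emph{Step 2: switches anywhere.} By Proposition \ref{prop:bony} and \eqref{eq:Fmu}, every family $\mathcal{S}$ satisfies
\begin{equation}\label{eq:betaglobal}
\beta_t(\mathcal{S})\lesssim F_t^2\lesssim\mu\delta_t+n^2\delta_t^2\qquad(t\in I).
\end{equation}
Since $\mu\lesssim n^2$, it follows that $\min\{\mu,\beta_t(\mathcal{S})\}\lesssim n\sqrt\mu\,\delta_t$. We have $\mu\lesssim W+Q$, so applying \eqref{eq:sum} to all heavy switching clusters gives
\[
\mu\lesssim W+\Delta\sqrt{\mu Y}/h+\Delta n^{1/2}\mu^{1/4}.
\]
Solving for $\mu$ and using \eqref{eq:Delta}, we find that
\[
\mu\lesssim W+\Delta^2Y/h^2+(\Delta n^{1/2})^{4/3}\lesssim W+n^{1/3}Y+n^{-4/9}W^{4/3}.
\]
By \eqref{eq:W} and \eqref{eq:Y}, the last term dominates, and
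\begin{equation}\label{eq:mu}
\mu\lesssim n^{5/3},\qquad\frac{\mu Y}{h^2}\lesssim n^{133/72}W^{-1/6}\lesssim n^{29/18}\leq n^{5/3}.
\end{equation}

\smallskip
\emph{Step 3: switches near the ball.} Now let $\mathcal{S}$ be the family of heavy switching clusters that stay in $B(6r)$ during $[s,s+\tau]$. Fix $t\in I$. There is a radius $\rho\in[7r,8r]$ such that only $O(n/r)$ agents are within distance $1$ of the boundary of $B(\rho)$. So $O(n^2/r^2)$ edges leave $B(\rho)$. Applying Proposition \ref{prop:bony} to the subgraph of $G_t$ induced by the agents in $B(\rho)$, we get
\[
\sqrt{\beta_t(\mathcal{S})}\lesssim\sum_{x_i\in B(8r)}n_i|v_i|+\frac{n^2}{r^2}.
\]
Let $k_C$ be the number of agents in the cell $C$. A cluster in $B(9r)$ is a traveller or was in $B(10r)$ at time $s$. Hence
\[
\sum_{x_i\in B(8r)}n_i\lesssim\sum_{C\subseteq B(9r)}k_C^2\leq\sum_{X_a\in B(9r)}m_a^2+2Y\leq D+V+2Y\lesssim\Lambda n^{5/3}.
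\]
By Cauchy-Schwarz and \eqref{eq:kinetic}, $\beta_t(\mathcal{S})\lesssim\Lambda n^{5/3}\delta_t+n^{4/3}$. We use this bound when $\delta_t\geq n^{-1/3}$, and otherwise we use \eqref{eq:betaglobal} and \eqref{eq:mu}. In both cases,
\[
\beta_t(\mathcal{S})\lesssim\Lambda n^{5/3}\delta_t.
\]
Now \eqref{eq:sum}, \eqref{eq:mu} and \eqref{eq:Delta} give
\begin{equation}\label{eq:rate}
\sum_{a\in\mathcal{S}}m_a^2\lesssim\Lambda^{1/2}n^{5/6}\Delta\lesssim\varepsilon L^2V.
\end{equation}
For small $\varepsilon$, the weight of $\mathcal{S}$ is thus at most $V/4$.

Let $E_t^*=\sum_{x_i\in B(5r)}\sum_{j\sim i}|z_{ij}|^2$. We record three facts about the period $[s,s+\tau]$.
\begin{enumerate}
\item[(i)] Members of $\mathcal{A}$ of total weight at least $V/2$ are live and lie in $B(2r)$ at all times.
\item[(ii)] At each time, the members of $\mathcal{A}$ in $B(4r)$ have weight $O(V)$.
\item[(iii)] $\sum_{t\in I}E_t^*\leq 2\tau R/\Lambda=2\tau\ell/L$.
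\end{enumerate}
For (i), take the clusters that define $V$, and remove the travellers and the members of $\mathcal{S}$. For (ii), such a cluster is a traveller, or belongs to $\mathcal{S}$, or was a light or live cluster in $B(10r)$ at time $s$. If $\Lambda=1$, then (iii) holds because $s$ is good and $E_t^*\leq E_t$. If $\Lambda>1$, then $B(11r)$ always contains weight at least $D-V/4\geq\Lambda nr/2$. So $H_t(r)\geq\Lambda nrE_t^*/2$, and (iii) again holds because $s$ is good.

\smallskip
\emph{Step 4: the window is too long.} Choose a smooth function $0\leq\psi\leq 1$ which equals $1$ on $B(3r)$ and vanishes outside $B(4r)$, with $\nabla\psi=O(1/r)$ and $\nabla^2\psi=O(1/r^2)$. Let
\[
\kappa(z)=\ell\exp(-K_1(z)/\ell),\qquad\Theta(x,\xi)=\psi(x)\psi(\xi)\kappa(x-\xi).
\]
Then $0\leq\kappa\leq\ell\leq r$, $|\nabla\kappa|\leq 1$ and
\[
\nabla^2\kappa=\exp(-K_1/\ell)\bigl(\ell^{-1}\nabla K_1\nabla K_1^\top-\nabla^2K_1\bigr).
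\]
So the gradient and Hessian of $\Theta(\cdot,\xi)$ are $O(1)$, and the eigenvalues of the Hessian are everywhere at most $O(1/\ell)$. If $\xi\in B(2r)$ and $|x-\xi|\leq 2$, they are at most a negative constant.

Let $\nu_t$ be the measure which puts mass $m_a^2$ at $X_a$ for each $a\in\mathcal{A}$, and define
\[
\Phi_t=\iint\Theta\,d\nu_t\,d\nu_t,\qquad g_t(x)=\int\Theta(x,\xi)\,d(\nu_t+\nu_{t+1})(\xi).
\]
By (ii), $0\leq\Phi_t\lesssim V^2\ell\leq V\tau/L$, and the gradient and Hessian of $g_t$ are $O(V)$. Put $\hat m_i=m_a$ if $i\in a\in\mathcal{A}$, and $\hat m_i=0$ for all other agents. Then $\hat m_i\leq n_i$. By the symmetry of $\Theta$ and Taylor's formula,
\begin{align*}
\Phi_{t+1}-\Phi_t&=\sum_i\hat m_i\bigl(g_t(x_i')-g_t(x_i)\bigr)\\
&=-\Gamma_t(g_t)+O(V)\Bigl(\delta_t+\sum_i(n_i-\hat m_i)|v_i|\Bigr).
\end{align*}
The sum of $n_i-\hat m_i$ over the agents in live clusters is $N_t$ plus the weight of the live clusters outside $\mathcal{A}$. This is $O(nF_t)=O(n^2\sqrt{\delta_t})$ by Propositions \ref{prop:local}, \ref{prop:force} and \ref{prop:sum}. By Cauchy-Schwarz, the error term is therefore $O(V)(\delta_t+n\delta_t^{3/4})$. By concavity, its sum over $I$ is
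\[
O(V\tau)\bigl(\bar\delta+n\bar\delta^{3/4}\bigr)=O(V\tau n^{-1/16}).
\]

By Proposition \ref{prop:force}, each cluster in (i) has an edge longer than $1/2$ lying entirely within distance $2$ of it. So \eqref{eq:virial}, (ii) and the Hessian bounds give
\[
-\Gamma_t(g_t)\geq cV-O(VE_t^*/\ell)
\]
for some $c>0$ depending only on $d$. Summing over $I$, using (iii), and dividing by $V\tau$, we obtain
\[
c\lesssim 1/L+n^{-1/16}.
\]
This is false when $L$ and $n$ are large, which is the desired contradiction.
\end{proof}

\begin{remark}
The exponent $41/12=3+\frac12\cdot\frac56$ comes from the factor $n^{5/6}$ in \eqref{eq:rate}, which limits the weight that can switch per unit of energy. We do not claim that it is optimal, and the cubic conjecture of \cite{YG26} remains open. The proof repeatedly uses that a ball of bounded radius meets $O(1)$ cells. Unlike the bound in \cite{M16}, Theorem \ref{thm:freeze} is therefore not uniform in $d$.
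\end{remark}

\end{document}
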